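# Limits of local and greedy binary sparse signal recovery under exclusive-or observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary signal of length $n$ with at most $k\ge4$ ones is observed through $m$ exclusive-or measurements. This paper studies how far the recovery guarantees of Hu, Wen, Lai, Wong and Shen for this model can be improved. Suppose that each coordinate can be found without error from $d$ adaptively chosen parities of the observations, where $k\le d\le m$. A 2-adic argument shows that $n\le(2mk/d)^{4d/k}$, which is sharp up to a constant in the exponent when $m\ge30k^2d$. Two consequences follow for matching pursuit with fixed tie-breaking and $n\ge k^4$. To recover all signals, it needs $\Omega(k^2\log n/\log k)$ measurements on matrices of density at most $1/k$, which include all matrices covered by the known guarantee. On arbitrary matrices it needs $\Omega(k^{3/2}\log n/\sqrt{\log k})$. In contrast, $T$ iterations of the same authors' Bayesian algorithm succeed on a suitable matrix with $O(T^2k^{1+1/T}\log n)$ rows, provided $n\ge4096Tk$.

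**Keywords:** Binary sparse signal recovery; Local decoding; Matching pursuit; Bayesian method; Lower bound

## 1. Introduction

Recovering a sparse binary vector from parities is a task shared by syndrome decoding, data sketching and target tracking with binary sensors [1,2]. With an unrestricted decoder, $O(k\log n)$ parities are enough [3]. Applications favour simpler decoders, which judge a location by the few sensors that see it. Hu et al. [1] proposed two such decoders for this model, the matching pursuit algorithm MP1 and the Bayesian algorithm B1. They proved that MP1 succeeds if the columns have weight $n_c$ and overlaps at most $n_s$, with $n_c>(2k-1)n_s$. This condition can be met with $O(k^2\log n)$ rows. B1 did better in their experiments but was given no guarantee.

Similar overlap conditions are known for bit flipping [4,5]. The BF-Max decoder [6] uses the selection rule of MP1 and has been modelled heuristically for random errors. Expander decoders may revise their decisions, and they avoid the quadratic cost [7,8]. These results leave open whether the quadratic cost belongs to MP1 or only to its analysis.

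For "or" observations, the lower bound $\Omega(k^2\log n/\log k)$ comes from cover-free families [9,10]. That argument does not transfer, because covering columns can cancel modulo 2. The closest other work concerns local decoding. For arbitrary encodings, Buhrman et al. [11] proved that $d$ bit probes require $m=\Omega(dk(n/k)^{1/d})$. Refinements for few probes are in [12], and a variable-length version is in [13]. For linear encodings, the independence argument of Makhdoumi et al. [14] shows that compression requires about $k$ probes. Thus the earlier bounds on $d$ have order $k$ or roughly $\log n/\log m$. We show that linear encodings pay the product.

The contributions are the following.

- The bound $n\le(2mk/d)^{4d/k}$ is proved for error-free local recovery with $4\le k\le d\le m$. When $m\ge30k^2d$, matrices satisfying the condition of [1] attain it up to a constant in the exponent.
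- Measurement lower bounds are proved for MP1 with $n\ge k^4$. The bound for density at most $1/k$ is within a factor $O(\log k)$ of optimal. A bound with exponent $3/2$ holds for every matrix.
- A worst-case guarantee is given for B1. With the ten iterations prescribed in [1], it separates B1 from MP1 by a power of $k$.

Section 2 fixes the framework. Section 3 proves the bound for local recovery. Section 4 analyzes the two algorithms. Section 5 evaluates the bounds on examples, and Section 6 concludes.

## 2. Framework and basic notations

The observation is $y=Ax$ over $F_2$, where $A\in F_2^{m\times n}$ has columns $a_1,\dots,a_n$. The signal $x$ is $k$-sparse, meaning that its weight $\|x\|_0$ is at most $k$. We assume $k\ge4$ throughout.

Binary vectors are identified with their supports. We write $y_S=\sum_{l\in S}a_l$ over $F_2$, and $\langle u,v\rangle$ for the inner product over $F_2$. The *density* of $A$ is its fraction of nonzero entries.

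### 2.1. Local recovery

**Definition 2.1.** A *probe* returns $\langle u,y\rangle$ for a chosen $u\in F_2^m$. The matrix $A$ is *$(k,d)$-local* if, for each $j$, a deterministic procedure making at most $d$ adaptive probes returns $x_j$ for every $k$-sparse $x$.

Reading one observation is a special case of a probe.

**Example 2.1.** Let $a_1=\{1,2,3\}$, $a_2=\{1,2,4\}$ and $a_3=\{2,3,5\}$. Although $a_1\subseteq a_2\cup a_3$, the rows of $a_1$ determine $x_1=y_1+y_2+y_3$. So covering a column does not prevent its local recovery.

### 2.2. The two algorithms

Both algorithms are told $\|x\|_0$. They break ties by an arbitrary fixed order of preference on the columns.

Algorithm MP1 starts with residual $y$. It selects an unused column having the largest intersection with the residual, adds that column to the residual modulo 2, and repeats for $\|x\|_0$ steps. We call MP1 *$k$-exact* on $A$ if it returns every $k$-sparse signal. In that case its first selection on input $y_S$ lies in $S$ whenever $1\le|S|\le k$.

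Algorithm B1 keeps a probability $p_j$ for the event $x_j=1$, starting from a fixed common prior. Let $\lambda_j=\ln((1-p_j)/p_j)$, and let $L_r$ be the support of row $r$. Equations (16)–(19) of [1] are the simultaneous update

$$\lambda_j\leftarrow\lambda_j+\sum_{r\in a_j}(-1)^{y_r}\,2\operatorname{artanh}\prod_{l\in L_r\setminus\{j\}}\tanh\frac{\lambda_l}{2}.\tag{1}$$

After $T$ iterations, B1 returns the $\|x\|_0$ indices with the smallest $\lambda_j$.

## 3. The proposed bound for local recovery

We first show that, in a large family, some column can be imitated by a few others under every small set of probes. The bound for local recovery then follows.

### 3.1. Imitation of a column

Let $V\subseteq F_2^m$ be a subspace. A set $S$ *imitates* $j$ on $V$ if $\langle u,y_S\rangle=\langle u,a_j\rangle$ for all $u\in V$.

The next proof combines three classical devices: dependence among monomial vectors (see [12] for its use in membership problems), divisibility of character sums as in [15], and a modulus-amplifying polynomial as in [16].

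**Theorem 3.1.** *Let $a_1,\dots,a_n\in F_2^m$, and let $s\ge0$ be an integer. All but at most*

$$(s+2)\sum_{i\le s+1}\binom mi$$

*indices $j$ have the following property. For every integer $t\ge1$ and every subspace $V$ with $\dim V\le ts+1$, some $S\subseteq\{1,\dots,j-1\}$ of odd size at most $2t-1$ imitates $j$ on $V$.*

**Proof.** Put $D=s+2$ and $K=\sum_{i<D}\binom mi$. Associate with $a_l$ the vector

$$v_l=\big(\mathbf 1[I\subseteq a_l]\big)_{I\subseteq[m],\,|I|<D}\in(\mathbb Z/2^D\mathbb Z)^K.$$

Call $j$ exceptional if $v_j$ is outside the subgroup generated by $v_1,\dots,v_{j-1}$. Each exceptional index at least doubles this subgroup, so there are at most $DK$ of them.

Fix any other index $j$, and choose integers $c_l$ with $v_j\equiv\sum_{l<j}c_lv_l$. For all $u,a\in F_2^m$,

$$(-1)^{\langle u,a\rangle}=\prod_{r\in u}\big(1-2\cdot\mathbf 1[r\in a]\big)=\sum_{I\subseteq u}(-2)^{|I|}\,\mathbf 1[I\subseteq a].$$

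Terms with $|I|\ge D$ vanish modulo $2^D$. Hence $\sum_{l<j}c_l(-1)^{\langle u,a_l\rangle}\equiv(-1)^{\langle u,a_j\rangle}$, that is,

$$F(u):=\sum_{l<j}c_l(-1)^{\langle u,a_l+a_j\rangle}\equiv1\pmod{2^D}\quad\text{for every }u.\tag{2}$$

Suppose that no set $S$ as in the statement imitates $j$ on $V$. For odd $h\le2t-1$,

$$\sum_{u\in V}F(u)^h=\sum_{l_1,\dots,l_h<j}c_{l_1}\cdots c_{l_h}\sum_{u\in V}(-1)^{\langle u,\,a_{l_1}+\dots+a_{l_h}+a_j\rangle}=0.\tag{3}$$

Indeed, an inner sum is nonzero only if the indices occurring an odd number of times imitate $j$ on $V$. Those indices form a set of odd size at most $h$.

Now consider the integer polynomial

$$P(z)=\sum_{i=t}^{2t-1}\binom{2t-1}{i}(1-z)^i(1+z)^{2t-1-i}.$$

The binomial theorem gives $P(z)+P(-z)=2^{2t-1}$. So $P(z)-2^{2t-2}$ is an odd polynomial of degree at most $2t-1$, and (3) yields

$$\sum_{u\in V}P(F(u))=2^{\dim V+2t-2}.$$

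Since $(1-z)^t$ divides $P(z)$ in $\mathbb Z[z]$, (2) shows that $2^{tD}$ divides every term on the left. Therefore $\dim V+2t-2\ge t(s+2)$, contrary to $\dim V\le ts+1$. □

For real $0\le d\le m$, define

$$\Phi(d)=\begin{cases}m+1,&d<k,\\[2pt](2mk/d)^{4d/k},&d\ge k.\end{cases}$$

**Corollary 3.1.** *Every sequence of more than $\Phi(d)$ vectors in $F_2^m$ has an index $j$ which, on each subspace of dimension at most $d$, is imitated by a nonempty set of at most $k$ earlier indices.*

**Proof.** First let $d<k$. Some $(a_j,1)\in F_2^{m+1}$ lies in the span of the earlier vectors $(a_l,1)$. Given $V$, project to $(F_2^m/V^\perp)\times F_2$, which has dimension at most $k$. There a shortest representation of $(a_j,1)$ has at most $k$ terms. The last coordinate shows that it is nonempty.

For $d\ge k$, apply Theorem 3.1 with $t=\lceil k/2\rceil$ and $s=\lceil2d/k\rceil$, so that $2t-1\le k$ and $ts\ge d$. With $b=4d/k$ we have $s+1\le b\le m$. The number of exceptions is at most

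$$(b+1)(em/b)^b\le(e^2m/b)^b\le\Phi(d).\qquad\square$$

### 3.2. The number of locations

**Theorem 3.2.** *Let $d\le m$ be a positive integer, and let $n^*$ be the largest number of columns of a $(k,d)$-local matrix with $m$ rows. Then*

$$\Big(\frac{m}{2ekd}\Big)^{d/(2k)}\le n^*\le\Phi(d).$$

*In particular, if $d\ge k$ and $m\ge30k^2d$, then*

$$\frac{d}{4k}\ln\frac md\le\ln n^*\le\frac{6d}{k}\ln\frac md.\tag{4}$$

**Proof.** Suppose $n>\Phi(d)$, and take $j$ from Corollary 3.1. Run the procedure for $x_j$ on the signal with support $\{j\}$, and let $V$ be the span of its probes. Some $S\not\ni j$ with $|S|\le k$ imitates $j$ on $V$. On the signal with support $S$, the procedure receives the same answers and wrongly returns 1.

The lower bound is the standard greedy packing. We may assume $m\ge2ekd$. Put $\tau=\lceil d/(2k)\rceil$, and take a maximal family of $d$-subsets of $[m]$ with pairwise intersections smaller than $\tau$. Its size $n$ satisfies $n\binom d\tau\binom{m-\tau}{d-\tau}\ge\binom md$. Hence

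$$n\ge\binom m\tau\Big/\binom d\tau^2\ge\Big(\frac{m\tau}{ed^2}\Big)^\tau\ge\Big(\frac m{2ekd}\Big)^{d/(2k)}.$$

The other columns of a $k$-sparse signal meet at most $k(\tau-1)<d/2$ rows of $a_j$. So the majority of those $d$ observations equals $x_j$.

Finally, $m\ge30k^2d$ implies $2ek\le\sqrt{m/d}$, which gives (4). □

**Remark 3.1.** If $n>m+1$, the theorem forces $d\ge k\ln n/(4\ln 2m)$. If also $m=O(k\log n)$, it forces $d=\Omega(k\log n/\log k)$. Finding one coordinate then takes $\Omega(m/\log k)$ probes in the worst case.

## 4. Analysis and discussions of algorithms

MP1 compares all columns, so it is not a local procedure. We show that Corollary 3.1 still limits it, first on sparse matrices and then on arbitrary ones. We then turn to B1.

For a set $U$ of indices, write $\chi_r(U)=(-1)^{(y_U)_r}$. Let $j\notin S$, let $U=S\cup\{j\}$, and let $\sigma_l=|a_l\cap y_S|$ be the score of column $l$. Then

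$$2(\sigma_j-\sigma_i)=|a_j|-|a_i|+\sum_{r\in a_i\triangle a_j}\chi_r(U).\tag{5}$$

This holds because $2\sigma_l=|a_l|-\sum_{r\in a_l}\chi_r(S)$, and $\chi_r(U)=-\chi_r(S)$ exactly when $r\in a_j$.

### 4.1. Analysis of MP1 on sparse matrices

**Lemma 4.1.** *If MP1 is $k$-exact on $A$, then every Hamming ball of radius $d\le m$ contains at most $\Phi(d)$ columns.*

**Proof.** Let $c$ be the centre, and put $b_l=a_l\triangle c$. List the columns in the ball by nondecreasing value of $\kappa_l=|a_l|+|b_l|$. Among equal values, list preferred columns later.

Suppose the list is longer than $\Phi(d)$. Take $j$ from Corollary 3.1, and let $V$ be spanned by the unit vectors of the rows in $b_j$. We obtain a set $S$ of earlier columns, with $1\le|S|\le k$, such that $\chi_r(S\cup\{j\})=1$ for all $r\in b_j$. Since $a_i\triangle a_j=b_i\triangle b_j$, (5) gives, for every $i\in S$,

$$2(\sigma_j-\sigma_i)\ge|a_j|-|a_i|+|b_j\setminus b_i|-|b_i\setminus b_j|=\kappa_j-\kappa_i\ge0.$$

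If $\sigma_j=\sigma_i$, then $\kappa_j=\kappa_i$, so $j$ is preferred to $i$. Thus the first selection on input $y_S$ is outside $S$, a contradiction. □

**Theorem 4.1.** *Let MP1 be $k$-exact on $A$.*

*(i) If all columns have weight at most $d\le m$, then $n\le\Phi(d)$.*

*(ii) If $A$ has density at most $\rho\le1/2$, then*

$$m\ge\min\Big\{\frac n2-1,\ \frac{k\ln(n/2)}{8\rho\ln(k/\rho)}\Big\}.$$

*For $\rho=1/k$, the second term is $k^2\ln(n/2)/(16\ln k)$.*

**Proof.** Part (i) is Lemma 4.1 with centre 0. For (ii), at least $n/2$ columns have weight at most $2\rho m$. Hence $n/2\le\Phi(2\rho m)$, and the right side equals $m+1$ or $(k/\rho)^{8\rho m/k}$. □

**Remark 4.1.** Suppose the columns have weight $n_c$ and overlaps at most $n_s$. Cauchy–Schwarz gives

$$(nn_c)^2/m\le\sum_r|L_r|^2\le nn_c+n^2n_s,$$

so the density is at most $n_s/n_c+1/n$. Thus every matrix with $n_c>(2k-1)n_s$ and $n\ge3k$ has density at most $1/k$.

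**Remark 4.2.** The packing in Theorem 3.2 satisfies the condition of [1], so MP1 is $k$-exact on it. Hence (i) is sharp in the sense of (4). Taking $d=\lceil2k\ln n\rceil$ and $m=\lceil2e^2kd\rceil$ shows that (ii) is sharp up to a factor $O(\log k)$ for $\rho=1/k$ and $n\ge k^3$.

### 4.2. Analysis of MP1 on arbitrary matrices

Lemma 4.1 says that many columns cannot be close together. We next show that they cannot all be far apart. The positivity argument is the one behind Griffiths' first inequality [17].

**Lemma 4.2.** *If MP1 is $k$-exact on $A$, then any $N\ge k^2$ columns include two at distance less than*

$$\Delta=\frac{384\,m^2}{k^2\ln N}.$$

**Proof.** Distinct signals of weight $k$ have distinct observations, so

$$2^m\ge\binom Nk\ge N^{k/2}.\tag{6}$$

In particular, $\beta=k\ln N/(8m)\le1$. Suppose that all distances among the $N$ columns are at least $\Delta$.

Let $h\in\{k,k+1\}$ be even. Draw $h$ of the $N$ indices independently and uniformly, and let $U$ consist of those drawn an odd number of times. For each $I\subseteq[m]$,

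$$\mathbb E\prod_{r\in I}\chi_r(U)=\Big(\frac1N\sum_l(-1)^{|I\cap a_l|}\Big)^h\ge0.$$

For $R\subseteq[m]$, define

$$Z(R)=\mathbb E\exp\Big(\beta\sum_{r\in R}\chi_r(U)\Big)=(\cosh\beta)^{|R|}\sum_{I\subseteq R}(\tanh\beta)^{|I|}\,\mathbb E\prod_{r\in I}\chi_r(U).$$

All terms are nonnegative. Hence $Z=Z([m])$ satisfies $Z\ge1$, and $Z\ge(\cosh\beta)^{|z|}Z([m]\setminus z)$ for each $z\subseteq[m]$.

Let $Q$ be the probability distribution obtained by reweighting $U$ with $Z^{-1}\exp(\beta\sum_r\chi_r(U))$. Consider $z=a_i\triangle a_j$ for two of the $N$ columns. Since $\ln\cosh\beta\ge\beta^2/3$ for $0\le\beta\le1$,

$$Q\Big[\sum_{r\in z}\chi_r(U)\le0\Big]\le\frac{Z([m]\setminus z)}{Z}\le e^{-\beta^2\Delta/3}=N^{-2}.$$

These events have total probability below $1/2$.

If $U=\emptyset$, the draws can be matched into equal pairs. Before reweighting, this has probability at most $(h-1)!!\,N^{-h/2}\le(k/N)^{h/2}\le N^{-k/4}$. Therefore

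$$Q[U=\emptyset]\le e^{\beta m}N^{-k/4}=N^{-k/8}\le1/4.$$

Consequently some $U$ with $2\le|U|\le k+1$ makes the sum in (5) positive for every pair. Choose $j\in U$ with $|a_j|$ largest, and put $S=U\setminus\{j\}$. Then $\sigma_j>\sigma_i$ for all $i\in S$, so MP1 fails on $y_S$. □

**Theorem 4.2.** *Let $A$ be any binary matrix with $n\ge k^4$ columns on which MP1 is $k$-exact. Then*

$$m\ge\frac{k^{3/2}\ln n}{400\sqrt{\ln k}}.$$

**Proof.** Apply Lemma 4.2 with $N=\lceil\sqrt n\,\rceil$. A maximal set of columns at mutual distance at least $\Delta$ has fewer than $\sqrt n$ members. So some ball of radius $\Delta$ contains more than $\sqrt n$ columns.

If $\Delta>m$, then $m>k^2\ln n/768$. If $\Delta\le m$ and $\Delta<k$, Lemma 4.1 gives

$$2m\ge m+1>\sqrt n\ge k^{3/2}n^{1/8}\ge k^{3/2}(\ln n)/8.$$

Each of these implies the assertion.

Otherwise $k\le\Delta\le m$. By (6), $2mk/\Delta=k^3\ln N/(192m)\le k^2$. Lemma 4.1 now gives

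$$\frac12\ln n\le\frac{8\Delta}{k}\ln k\le\frac{6144\,m^2\ln k}{k^3\ln n},$$

and the assertion follows. □

### 4.3. Analysis of the Bayesian algorithm

A single iteration of B1 also has quadratic cost. A family is *$r$-cover-free* if no member lies in the union of at most $r$ others. By [9,10], such a family of $N\ge r^3$ subsets of $[m]$, with $r\ge2$, has $m=\Omega(r^2\log N/\log r)$.

**Proposition 4.1.** *Let $k\ge5$ and $n\ge k^3$. If one iteration of B1 recovers every $k$-sparse signal on $A$, then $m=\Omega(k^2\log n/\log k)$.*

**Proof.** Split the columns into two halves. It suffices to show that one half is $\lfloor(k-1)/2\rfloor$-cover-free. Otherwise there are distinct columns $j,j'$ covered by a set $W$ of at most $k-1$ other columns. Name them so that $j'$ is preferred.

Let the support consist of $j$ and a uniformly random subset of $W$. Every observation in $a_j\cup a_{j'}$ is unbiased. By (1), $\lambda_j$ and $\lambda_{j'}$ have equal means after one iteration. But recovery requires $\lambda_j<\lambda_{j'}$ for every outcome, a contradiction. □

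Further iterations reduce the cost. The next proof adapts the expansion method of [7,8] to the update (1).

**Theorem 4.3.** *Let $T\ge1$ and $n\ge4096Tk$. There is a matrix with constant column weight, density at most $1/k$ and*

$$m\le2^{18}\,T^2k^{1+1/T}\ln n$$

*on which B1, with prior $k/n$ and $T$ iterations, recovers every $k$-sparse signal.*

**Proof.** Put

$$\eta=\frac1{16T},\qquad\theta=k^{1/T},\qquad q=\frac{64k}\eta,\qquad d=\Big\lceil\frac{8\theta\ln n}\eta\Big\rceil.$$

Then $n\ge4q$. Use $d$ blocks of $q$ rows, so that $m=dq$ obeys the stated bound. In each block, independently, distribute the columns uniformly at random among the rows, subject to fixed row weights $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. Each column has one nonzero entry per block.

*Expansion.* Let $\Gamma(B)$ be the set of indices $j$ for which more than $\eta d$ rows of $a_j$ meet $B\setminus\{j\}$. We claim that, with positive probability,

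$$|\Gamma(B)|<|B|/\theta\quad\text{whenever }1\le|B|\le k.\tag{7}$$

Fix $B$ of size $b\le k$ and $J$ of size $h=\lceil b/\theta\rceil$. Expose the columns in $B\setminus J$, and then those in $J$ one at a time. Call a nonzero entry of a column in $J$ a *repeat* if its row contains a previously exposed column. Each of these $dh$ entries is a repeat with conditional probability at most

$$\frac{2k\lceil n/q\rceil}{n-2k}\le\frac{4k}q.$$

If $J\subseteq\Gamma(B)$, more than $\eta dh$ of the entries share a row with another column of $B\cup J$. In each row, at least half of such entries are repeats. By the Chernoff bound, this event has probability at most

$$\Big(\frac{8ek}{\eta q}\Big)^{\eta dh/2}\le e^{-\eta dh/2}\le n^{-4\theta h}.$$

There are at most $n^{b+h}\le n^{2\theta h}$ pairs $(B,J)$. The total failure probability is at most $\sum_{b\ge1}n^{-2b}<1$, which proves the claim.

*Iteration.* Fix a matrix satisfying (7). Put $B_0=\operatorname{supp}(x)$ and $B_t=\Gamma(B_{t-1})$. Then $B_T=\emptyset$. In terms of $\ell_j=(-1)^{x_j}\lambda_j$, update (1) becomes

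$$\ell_j\leftarrow\ell_j+\sum_{r\in a_j}\mu_{rj},\qquad\mu_{rj}=2\operatorname{artanh}\prod_{l\in L_r\setminus\{j\}}\tanh\frac{\ell_l}2.$$

In iteration $t$, call $\mu_{rj}$ *clean* if $L_r\setminus\{j\}$ misses $B_{t-1}$. Define

$$H_1=\ln\frac{4q}k,\qquad H_{t+1}=(1+\eta)dH_t,\qquad\alpha_t=\frac12-4\eta(t-1).$$

Note that $1/4\le\alpha_t\le1/2$ for $t\le T+1$. We prove by induction that, at the start of iteration $t\le T$,

$$|\ell_j|\le\eta dH_t,\qquad|\mu_{rj}|\le H_t,\qquad\mu_{rj}\ge\alpha_tH_t\ \text{ if }\mu_{rj}\text{ is clean}.\tag{8}$$

For $t=1$ we have $|\ell_j|\le\ln n$. The product defining $\mu_{rj}$ has absolute value $\pi=(1-2k/n)^{|L_r|-1}$, and it is positive in the clean case. Since $n/(2q)\le|L_r|-1\le n/q$, we have $k/(2q)\le1-\pi\le2k/q$. Thus

$$\frac{H_1}2\le\ln\frac q{2k}\le|\mu_{rj}|=\ln\frac{1+\pi}{1-\pi}\le H_1.$$

Now assume (8). After the update, $|\ell_j|\le H_{t+1}$ for all $j$. This gives the first two bounds for the next iteration. An index $j\notin B_t$ receives at most $\eta d$ terms that are not clean, so its new value satisfies

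$$\ell_j\ge\big((1-\eta)\alpha_t-2\eta\big)dH_t\ge(\alpha_t-3\eta)H_{t+1}>0.\tag{9}$$

If all inputs to $\mu_{rj}$ are at least $M>0$, their product of hyperbolic tangents is positive and at least $1-2ne^{-M}$. Hence $\mu_{rj}\ge M-\ln2n$. Since $\ln2n\le\eta H_{t+1}$, (9) gives the third bound for the next iteration.

At $t=T$, (9) holds for every $j$. So $\lambda_j<0$ exactly on the support of $x$, and B1 returns $x$. □

## 5. Numerical examples

The values in this section come from the bounds, and no simulation is involved.

### 5.1. A finite design

Let $k=10$. The Kautz–Singleton design [18] takes as columns the graphs of polynomials of degree at most 21 over $F_{401}$. It has $m=401^2$, $n_c=401$ and $n_s=21$. So MP1 is $k$-exact on it, and $\log_{10}n>57$.

Using Theorem 3.1 with $t=5$ and $s=80$ in the proof of Lemma 4.1 gives $\log_{10}n<305$. This holds for every matrix with the same row count and column weight on which MP1 is $k$-exact. Dropping the overlap condition can therefore increase $\log n$ by a factor of less than 6.

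### 5.2. Polynomially many locations

Let $n=k^C$ for a fixed integer $C\ge4$, and let $k\to\infty$. The same design, with degree below $C$ over a prime field of size between $2Ck$ and $4Ck$, has $O(k^2)$ rows. Table 1 collects the resulting orders.

**Table 1.** Measurements needed to recover all $k$-sparse signals when $n=k^C$.

| Decoder and matrix | Lower bound | Upper bound |
|---|---|---|
| MP1, density at most $1/k$ | $k^2$ | $k^2$ |
| MP1, unrestricted matrix | $k^{3/2}\sqrt{\log k}$ | $k^2$ |
| B1, one iteration | $k^2$ | $k^2\log k$ |
| B1, ten iterations | $k\log k$ (counting) | $k^{1.1}\log k$ |
| Unrestricted decoder [3] | $k\log k$ (counting) | $k\log k$ |

## 6. Conclusion

Cancellation modulo 2 does not make error-free local recovery much cheaper. For $d\ge k$ and $m\ge30k^2d$, the overlap condition of [1] attains the optimal order of $\log n$, even against adaptive decoders that probe arbitrary parities. For $n\ge k^4$ and density at most $1/k$, no choice of matrix can save MP1 more than a factor $O(\log k)$ in measurements. Iterating B1 saves a power of $k$ over MP1 on any matrix.

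Two gaps remain. For unrestricted matrices, the exponent of $k$ required by MP1 is shown only to lie between $3/2$ and $2$. For low-density matrices and superpolynomial $n$, a factor of up to $\log k$ separates the bounds, as it does for cover-free families.
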